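# BiBFGS: Optimal Adaptive Bilevel Optimization without a Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive bilevel methods such as BiAdam give the inner variable only a scalar learning rate, and their guarantees remain polynomial in the inner condition number. We determine what a full adaptive matrix can gain. We impose the usual smoothness conditions in the local metric of the inner Hessian and leave its condition number unrestricted. The cost is then governed by the speed at which this Hessian moves. For every unitarily invariant norm of that speed, we prove upper and lower bounds that match up to logarithms. For the Schatten $q$-norm and inner dimension $p$, finding an $\epsilon$-stationary point from a warm start takes
$$\tilde\Theta\big(\epsilon^{-a}+\min\{\epsilon^{-q},\,p^{1-1/q}\epsilon^{-1}\}\big)$$
gradients and Hessian-vector products. Here $a=2$ for exact oracles, $a=3$ under mean-square smoothness, and $a=4$ under bounded variance. So in high dimension, bilevel optimization has the single-level rate exactly when $q\le a$. Weighted generalized linear models have $q=2$. The upper bounds rest on a spectral inequality for the BFGS update, and the lower bound covers all randomized algorithms.

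## 1 Introduction

We study the stochastic bilevel problem
$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_\xi\big[f(x,y^*(x);\xi)\big]\quad\text{(Outer)},\qquad y^*(x)=\arg\min_{y\in\mathbb R^p}\mathbb E_\zeta\big[g(x,y;\zeta)\big]\quad\text{(Inner)}.\tag{1}$$
Write $f,g$ for the expectations and $H(x)=\nabla^2_{yy}g(x,y^*(x))$. In two standard applications, the outer variable directly reshapes $H(x)$.

**Hyper-parameter optimization.** Per-coordinate weight decay adds $\sum_j e^{x_j}y_j^2$ to the training loss, so each $x_j$ controls the curvature in one direction.

**Data hyper-cleaning.** Training example $i$ receives the weight $\mathrm{sigmoid}(x_i)$, which also scales its contribution to $H(x)$.

Descending by $\Delta$ at slope $\epsilon$ takes a path of length $\Delta/\epsilon$. Along such a path, the condition number $\kappa$ of $H(x)$ can grow from $1$ to $e^{\Omega(\Delta/\epsilon)}$. Preconditioning once at the start therefore does not control $\kappa$.

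Huang, Li and Gao [1] introduced adaptive matrices to accelerate the solution of (1). However, their inner matrix must be a multiple of the identity, their hypergradient estimator draws $\tilde O(\kappa)$ samples, and adaptivity does not improve their bounds. This leaves the following question.

> **How much of the inner problem's cost can an adaptive matrix remove, and which matrix removes the most?**

Our **contributions** are as follows.

1) We prove that a BFGS update decreases every convex spectral potential by an explicit amount. This gives a bound for tracking a moving matrix from noisy matrix-vector products, with no condition number.

2) We propose BiBFGS and VR-BiBFGS. Their complexities are the single-level ones plus a tracking term, and they need not know the norm in which $H(x)$ moves slowly.

3) We prove that every algorithm pays this tracking term, even with exact oracles and an inner problem that is quadratic in $y$.

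**Table 1.** Oracle calls to reach $\|\nabla F(x)\|\le\epsilon$. Here $W_q=\min\{\epsilon^{-q},p^{1-1/q}\epsilon^{-1}\}$. Earlier rows use Euclidean assumptions. Ours use the affine-invariant assumptions of Section 3 and omit initialization.

| Algorithm | Oracle | Inner matrix | Complexity |
|---|---|---|---|
| BiAdam [1] | bounded variance | scalar | $\tilde O(\mathrm{poly}(\kappa)\epsilon^{-4})$ |
| VR-BiAdam [1] | smooth samples | scalar | $\tilde O(\mathrm{poly}(\kappa)\epsilon^{-3})$ |
| See [2] | exact | scalar | $\tilde O(\kappa^{7/2}\epsilon^{-2})$ |
| BiBFGS | bounded variance | full | $\tilde\Theta(\epsilon^{-4}+W_q)$ |
| VR-BiBFGS | mean-square smooth | full | $\tilde\Theta(\epsilon^{-3}+W_q)$ |
| BiBFGS | exact | full | $\tilde\Theta(\epsilon^{-2}+W_q)$ |

## 2 Related Works

### 2.1 Bilevel Optimization Methods

The finite-time theory of (1) begins with [3]. Under Euclidean assumptions, large powers of $\kappa$ are unavoidable [2, 4]. Adaptive and geometry-aware methods appear in [1, 5, 6], all with a uniform strong convexity constant. An explicit barrier metric is used in [7]. SHINE [8] and qNBO [9] apply quasi-Newton matrices to the hypergradient. We borrow the three-variable iteration of [10] and the recursive estimator of [11].

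### 2.2 Adaptive Matrix Methods

The works [12, 13] compete with a fixed diagonal preconditioner. Reusing BFGS matrices across linear systems goes back at least to [14], and charging failed steps to a preconditioner potential goes back to [15].

The closest work is by Vladu [16]. He tracks a self-concordant Hessian along a central path with low-rank updates, using about $p$ gradients per unit of path length. This corresponds to our noiseless upper bound for $q=\infty$. Frobenius bounds on the motion of a Hessian are exploited in [17], where the matrix is explicit.

Fletcher [18] showed that BFGS moves relative eigenvalues toward one, and Byrd and Nocedal [19] quantified progress with a trace-determinant potential. Lemma 3 is a quantitative statement for all convex potentials. Our lower bound builds on the chain of [20], the smooth progress indicators of [21], and the Wishart conditioning argument of [22].

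## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|s\|_B^2=s^TBs$. The letters $c,C$ denote positive absolute constants.

For $B,H\succ0$, let $\theta(B,H)\in\mathbb R^p$ list the logarithms of the eigenvalues of $H^{-1}B$ in decreasing order. A norm $\|\cdot\|_{\rm s}$ on $\mathbb R^p$ is *symmetric* if it is invariant under permutations and sign changes. Let $\varphi(k)$ be the norm of a vector with $k$ ones and $p-k$ zeros. Define
$$\mathcal W(r)=\max\Big\{\frac{kr}{\varphi(k)}:\ 1\le k\le p,\ \varphi(k)\le r\Big\},\tag{2}$$
with $\max\emptyset=0$. For the $\ell_q$ norm and $r\ge2$, we have $\mathcal W(r)=\Theta(\min\{r^q,p^{1-1/q}r\})$.

### 3.2 Assumptions

**Assumption 1.** Each $g(x,\cdot)$ is convex and has a minimizer $y^*(x)$ with $H(x)\succ0$. Also $F(x_1)-\inf F\le\Delta$.

The *chart at $\bar x$* is the coordinate system $(x',y')$ given by
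$$x=\bar x+x',\qquad y=y^*(\bar x)+H(\bar x)^{-1/2}y'.$$
Assumptions 2–4 are imposed in every chart, on the ball $\|(x',y')\|\le1$, with derivatives taken in chart coordinates.

**Assumption 2.** The maps $\nabla f$, $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $1$-Lipschitz, and $\|\nabla_yf\|,\|\nabla^2_{xy}g\|\le1$.

**Assumption 3.** The samples of $\nabla f$, $\nabla_yg$, $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are unbiased, with mean squared error at most $\sigma^2$. Moreover, $0\preceq\nabla^2_{yy}g(x,y;\zeta)\preceq\chi I$.

**Assumption 4** (VR-BiBFGS only). These four sample derivatives are $\chi$-Lipschitz in mean square, and $\mathbb E\|\nabla^2_{xy}g(x,y;\zeta)\|^2\le\chi^2$.

These are local versions of the conditions in [1], and they do not depend on the basis chosen for $y$. The constant $1$ is a normalization. If it is $C\ge1$ instead, multiply $g$ by $C^2$ and use $C^2x$ as the outer variable.

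**Assumption 5.** For some symmetric norm with $\varphi(1)\ge1/3$,
$$\|\theta(H(x),H(\tilde x))\|_{\rm s}\le\|x-\tilde x\|\qquad\text{for all }x,\tilde x.$$

By Lemma 2, this always holds for $\|\cdot\|_\infty/3$. So the requirement $\varphi(1)\ge1/3$ costs nothing, since we may take the maximum of the two norms. For continuously differentiable $H$ and the norm $\|\cdot\|_q/\Gamma$, the assumption says that $H^{-1/2}\dot HH^{-1/2}$ has Schatten $q$-norm at most $\Gamma\|\dot x\|$.

Formula (2) has a simple meaning. Changing the curvature by a constant factor in $k$ directions takes distance $\varphi(k)$, and this can be repeated $r/\varphi(k)$ times along a path of length $r$.

An oracle call takes $(x,y,v)$ and returns one sample of $\nabla f$, $\nabla_yg$, $\nabla^2_{xy}g\,v$ and $\nabla^2_{yy}g\,v$. Under Assumption 4, a sample may be evaluated at two points.

### 3.3 Bilevel Optimization

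For generalized linear models, both applications of Section 1 have $q=2$.

**Lemma 1.** *Let $g(x,y)=\sum_iw(x_i)\ell_i(a_i^Ty)+\frac12y^TH_0y$, where $H_0\succeq0$, $|w'|\le w$, $\ell_i''\ge0$ and $|\ell_i'''|\le\beta\ell_i''$. Along any smooth curve on which $H=\nabla^2_{yy}g\succ0$,*
$$\|H^{-1/2}\dot HH^{-1/2}\|_F\le\|\dot x\|+\beta\max_i\|a_i\|_{H^{-1}}\|\dot y\|_H.$$

For squared losses $\beta=0$, so Assumption 5 holds with $\|\cdot\|_2$ for every data set. For the logistic loss $\beta=1$, and the extra factor is the usual bound on the self-concordance constant.

Let $v^*(x)=H(x)^{-1}\nabla_yf(x,y^*(x))$. Define $G=(G^x,G^y,G^v)$ as a function of $(x,y,v)$ by
$$G^x=\nabla_xf-\nabla^2_{xy}g\,v,\qquad G^y=\nabla_yg,\qquad G^v=\nabla^2_{yy}g\,v-\nabla_yf.$$

**Lemma 2** (local form of [3, Lemmas 2.1–2.2]). *Under Assumptions 1–2, $\nabla F(x)=G^x(x,y^*(x),v^*(x))$. In any chart, on $\|x'\|\le1/10$, the maps $y^*$, $v^*$ and $\nabla F$ are Lipschitz with constants $2$, $14$ and $21$. There we also have $\|v^*\|\le2$ and $\|H-I\|\le\sqrt5\|x'\|$. Globally, $\|\theta(H(x),H(\tilde x))\|_\infty\le3\|x-\tilde x\|$.*

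## 4 Adaptive Bilevel Optimization Methods

Fix $\epsilon\le\min\{1,\Delta\}$ and an initial matrix $B_0\succ0$. Put
$$R=\Delta/\epsilon,\qquad D_0=\|\theta(B_0,H(x_1))\|_1,\qquad K=\big\lceil C\log\big(p(2+D_0)\Delta/\epsilon^2\big)\big\rceil,$$
$$\delta=2p\,2^{-K},\qquad\nu=\frac1{200K},\qquad\tau=\frac{\epsilon}{5000K},\qquad E=\Big\lfloor\frac1{100\tau}\Big\rfloor.$$
Any larger $K$ also works. In the upper bounds, $\tilde O$ hides powers of $K$.

### 4.1 BiBFGS Algorithm

The adaptive matrix changes only through the BFGS update
$$B^+=B-\frac{Bss^TB}{s^TBs}+\frac{hh^T}{s^Th}.\tag{3}$$
Algorithm 1 searches for a direction in which $B$ has the wrong curvature and corrects it. Each occurrence of $\hat H$ is a fresh average of $\lceil C\chi K^3\rceil$ sample Hessians at the current point.

> **Algorithm 1: Repair$(B)$**
>
> 1. Draw $s_0\sim N(0,B^{-1})$. For $l=0,\dots,K-1$, set $s_{l+1}=B^{-1}\hat Hs_l-s_l$.
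> 2. If $s_1=0$, return $B$. Otherwise choose $l$ with $s_l\neq0$ that maximizes $\|s_{l+1}\|_B/\|s_l\|_B$.
> 3. For each nonzero vector $s=s_l/\|s_l\|_B\pm s_{l+1}/\|s_{l+1}\|_B$, compute $h=\hat Hs$.
> 4. If some pair has $s^Th>0$ and $|s^Th/s^TBs-1|\ge1/10$, apply (3) to one such pair and go to line 1. Otherwise return $B$.

> **Algorithm 2: BiBFGS**
>
> 1. **Input:** $x_1,y_1,v_1$ and $B=B_0$. For $t=1,2,\dots$, repeat lines 2–5.
> 2. If $E$ divides $t-1$, start a new epoch and set $B=\text{Repair}(B)$.
> 3. Compute an estimate $m_t=(m^x_t,m^y_t,m^v_t)$ of $G(x_t,y_t,v_t)$.
> 4. If $\|m^x_t\|\le\epsilon/2$, **output** $x_t$.
> 5. Set $x_{t+1}=x_t-\tau m^x_t/\|m^x_t\|$, $\ y_{t+1}=y_t-B^{-1}m^y_t$, $\ v_{t+1}=v_t-B^{-1}m^v_t$.

In line 3, $m_t$ is the geometric median of $\lceil CK\rceil$ averages, each of $\lceil C(1+\sigma^2/\tau^2)\rceil$ samples of $G$. The median is taken in the norm
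$$\|m\|_*^2=\|m^x\|^2+\|m^y\|^2_{B^{-1}}+\|m^v\|^2_{B^{-1}}.$$

### 4.2 VR-BiBFGS Algorithm

VR-BiBFGS uses this estimator only at the first step of each epoch. At other steps, with $u_t=(x_t,y_t,v_t)$, it sets
$$m_t=m_{t-1}+\frac1b\sum_{i=1}^b\mathrm{clip}\big(G(u_t;\xi_i,\zeta_i)-G(u_{t-1};\xi_i,\zeta_i)\big).\tag{4}$$
Here $\mathrm{clip}$ projects onto the $\|\cdot\|_*$-ball of radius $C\chi^2$, and $b=\lceil C'K\chi^2/\tau\rceil$ for a sufficiently large constant $C'$.

## 5 Theoretical Analysis

Appendix A contains the proofs.

### 5.1 Additional Assumption

**Assumption 6** (warm start). Both $\|y_1-y^*(x_1)\|_{H(x_1)}$ and $\|v_1-v^*(x_1)\|_{H(x_1)}$ are at most $\tau$.

This requires solving one convex problem and one linear system at $x_1$. We do not count that cost, and our lower bound gives the algorithm both solutions exactly.

### 5.2 Analysis of the Adaptive Matrix

**Lemma 3.** *Let $\psi$ be convex with $\psi(0)=0$, and let $\Phi(B,H)=\sum_i\psi(\theta_i(B,H))$. For $s\ne0$ and $h=Hs$, the update (3) satisfies*
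$$\Phi(B^+,H)\le\Phi(B,H)-\psi\Big(\log\frac{s^TBs}{s^THs}\Big).$$

We apply this with a potential that is very flat near zero, so small errors in many directions cost almost nothing. This is what removes the dimension.

**Theorem 1.** *Let $H_1,\dots,H_J\succ0$ be chosen adaptively, with $\sum_j\|\theta(H_j,H_{j+1})\|_{\rm s}\le r$ and $\|\theta(B_0,H_1)\|_1\le D_0$. Call Repair once for each $H_j$, passing $B$ from call to call. Suppose that within call $j$ the matrices $\hat H$ are symmetric and drawn independently, and that each fixed $s$ satisfies*
$$\|(\hat H-H_j)s\|_{H_j^{-1}}\le\nu\|s\|_{H_j}\tag{5}$$
*with probability at least $1-\delta$. Put*
$$U=44KD_0+2+\mathcal W(44Kr).$$
*With probability at least $1-(2K+3)(U+J+1)\delta$, there are at most $U$ updates in total, and each call returns $B$ with $\frac12B\preceq H_j\preceq\frac32B$.*

### 5.3 Convergence Analysis of BiBFGS and VR-BiBFGS

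**Lemma 4.** *Let Assumptions 1, 2 and 6 hold, and measure all vectors in the chart at the first point of the current epoch. Suppose that, before step $t$, every repair at a point $x$ returned $\frac12B\preceq H(x)\preceq\frac32B$ and every estimate had error at most $\tau$. Then*
$$\|y_t-y^*(x_t)\|\le12\tau,\qquad\|v_t-v^*(x_t)\|\le200\tau.\tag{6}$$
*If the same conditions hold at step $t$, then either $x_t$ is output and $\|\nabla F(x_t)\|\le\epsilon$, or $F(x_{t+1})\le F(x_t)-\epsilon\tau/3$.*

Write $\mathcal T=\chi\big(D_0+R+\mathcal W(132KR)\big)$.

**Theorem 2.** *Under Assumptions 1–3, 5 and 6, with probability at least $0.99$, BiBFGS outputs $x$ with $\|\nabla F(x)\|\le\epsilon$ after*
$$\tilde O\big(\Delta\epsilon^{-2}+\sigma^2\Delta\epsilon^{-4}+\mathcal T\big)\ \text{oracle calls}.$$

**Theorem 3.** *If Assumption 4 also holds, VR-BiBFGS has the same guarantee with*
$$\tilde O\big((\sigma^2+\chi^2)\Delta\epsilon^{-3}+\mathcal T\big)\ \text{oracle calls}.$$

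**Remark 1.** The norm in Assumption 5 is not an input, so the bounds hold for the best such norm. The term $D_0$ is paid once. For $B_0=\mu I\preceq H(x_1)$ it equals $\log\det(H(x_1)/\mu)$, and it vanishes for $B_0=H(x_1)$.

**Remark 2.** A Euclidean condition number can return through the normalization, as the lower bounds of [2] require. Suppose the oracles are exact, the bounds of Assumption 2 hold globally in Euclidean coordinates, and $I/\kappa\preceq\nabla^2_{yy}g\preceq I$. Passing to $\kappa^3g$, $\kappa f$ and the variable $\kappa^2x$ gives Assumption 2, with gap $\kappa\Delta$ and accuracy $\epsilon/\kappa$. Theorem 2 with $q=\infty$ then gives
$$\tilde O\big(\kappa^3\Delta\epsilon^{-2}+p\kappa^2\Delta\epsilon^{-1}\big).$$
The factor $\kappa^3$ is the smoothness bound of $F$ itself. The additional $\sqrt\kappa$ for inner solves has disappeared.

### 5.4 Lower Bound

**Theorem 4.** *Fix a symmetric norm on $\mathbb R^p$ with $\varphi(1)\ge1/3$, and let $\epsilon\le\min\{\Delta,c/\log(2p)\}$. Consider a randomized algorithm that makes at most*
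$$c\Big(\Delta\epsilon^{-2}+\mathcal W\Big(\frac{cR}{\log(2p)}\Big)\Big)$$
*calls to an exact oracle, which may also return $f$, $g$ and $\nabla_xg$. There is an instance satisfying Assumptions 1, 2 and 5, with $g$ quadratic in $y$, on which its output has $\|\nabla F\|>\epsilon$ with probability at least $1/2$. This holds even if $y^*(x_1)$, $v^*(x_1)$ and $H(x_1)$ are given.*

**Remark 3.** Taking $g=\frac12\|y\|^2$ and $f$ independent of $y$ embeds the single-level lower bounds of [21]. They are $\Omega(\sigma^2\Delta\epsilon^{-4})$ under Assumption 3 and $\Omega(\sigma\Delta\epsilon^{-3})$ under Assumption 4. Exact instances satisfy both assumptions with $\chi=3$. Thus Theorems 2–4 give the three tight rates in Table 1, for fixed $\Delta,\sigma,q$ and $\chi\ge3$, with $p$ at most polynomial in $1/\epsilon$.

## 6 Conclusions

Under affine-invariant assumptions, the extra oracle cost of the inner problem is $\mathcal W(\Delta/\epsilon)$, up to logarithms inside and outside $\mathcal W$. A BFGS matrix attains it.

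These results concern oracle calls for unconstrained problems, and the algorithms use mini-batches and known noise bounds. After $U$ updates, storing and applying the correction to $B_0$ costs $O(p\min\{p,U\})$. We do not claim that this arithmetic cost is optimal.

## References

[1] F. Huang, J. Li, S. Gao. BiAdam: Fast adaptive bilevel optimization methods. arXiv:2106.11396.

[2] L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.

[3] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

[4] L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.

[5] X. Gong, J. Hao, M. Liu. Adaptive algorithms with sharp convergence rates for stochastic hierarchical optimization. arXiv:2509.15399.

[6] Z. Qin, Z. Zhang, Y. Liang, J. Liu. BiMuon: A geometry-aware stochastic bilevel optimization approach. arXiv:2611.10188.

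[7] T. Hong, P. Grigas. A barrier-metric first-order method for linearly constrained bilevel optimization. arXiv:2605.11476.

[8] Z. Ramzi et al. SHINE: Sharing the inverse estimate from the forward pass for bi-level optimization and implicit models. ICLR, 2022.

[9] S. Fang et al. qNBO: Quasi-Newton meets bilevel optimization. ICLR, 2025.

[10] M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.

[11] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[12] F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527.

[13] A. Jambulapati et al. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.

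[14] J. L. Morales, J. Nocedal. Automatic preconditioning by limited memory quasi-Newton updating. SIAM J. Optim., 2000.

[15] J. Dunagan, N. Harvey. Iteratively constructing preconditioners via the conjugate gradient method. STOC, 2007.

[16] A. Vladu. Interior point methods with a gradient oracle. STOC, 2023.

[17] A. Laddha, Y. T. Lee, S. Vempala. Strong self-concordance and sampling. STOC, 2020.

[18] R. Fletcher. A new approach to variable metric algorithms. Comput. J., 1970.

[19] R. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal., 1989.

[20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[21] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[22] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

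[23] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[24] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[25] S. Minsker. Geometric median and robust estimation in Banach spaces. Bernoulli, 2015.

## Appendix A: Detailed Proofs

We use three known facts.

**(F1)** (Gel'fand–Naimark–Lidskii [23, §III.4].) The vector $\theta(B,H')-\theta(B,H)$ is majorized by $\theta(H,H')$. Hence it is no larger in any symmetric norm.

**(F2)** ([24].) Suppose a Hilbert-space martingale starts at zero, has increments of norm at most $M$, and has total conditional variance at most $V$. With probability at least $1-\delta$, its norm never exceeds $C(\sqrt{V\log(2/\delta)}+M\log(2/\delta))$.

**(F3)** ([25].) Take independent copies of a Hilbert-space vector with variance $\sigma^2$. The geometric median of $O(\log(2/\delta))$ averages, each of $O(1+\sigma^2/\tau^2)$ copies, is within $\tau$ of the mean with probability at least $1-\delta$.

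**Proof of Lemma 1.** Let $c_i=w(x_i)\ell_i''$ and $b_i=\sqrt{c_i}H^{-1/2}a_i$, so that $\sum_ib_ib_i^T\preceq I$. Then $H^{-1/2}\dot HH^{-1/2}=\sum_it_ib_ib_i^T$ with $|t_i|\le|\dot x_i|+\beta|a_i^T\dot y|$. Its squared Frobenius norm is
$$\sum_{i,j}t_it_j(b_i^Tb_j)^2\le\sum_it_i^2\sum_j(b_i^Tb_j)^2\le\sum_it_i^2\|b_i\|^2.$$
Now apply the triangle inequality, $\|b_i\|\le1$, and $\sum_i(a_i^T\dot y)^2\|b_i\|^2\le\max_i\|a_i\|^2_{H^{-1}}\|\dot y\|_H^2$. ∎

**Proof of Lemma 2.** Work in a chart and drop the primes. We have $\|\nabla^2_{yy}g-I\|\le\|(x,y)\|$ and $\|\nabla_yg(x,0)\|\le\|x\|$. For $\|x\|\le1/10$, the function $g(x,\cdot)$ is $\frac12$-strongly convex on $\|y\|\le1/4$. Its minimizer on that ball has norm at most $2\|x\|<1/4$, so it equals $y^*(x)$.

The implicit function theorem gives the formula for $\nabla F$ and $\|\nabla y^*\|\le2$. Thus $x\mapsto(x,y^*(x))$ is $\sqrt5$-Lipschitz, $\|H-I\|\le\sqrt5\|x\|$, and $\|v^*\|\le2$. The Lipschitz constant of $v^*$ is at most $(2+4)\sqrt5\le14$. That of $\nabla F$ is at most $3\sqrt5+14\le21$.

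Finally, $|\log(1\pm\sqrt5r)|\le3r$ for $r\le1/10$. Subdividing a segment and applying (F1) gives the global bound. ∎

### A.1 Analysis of the Adaptive Matrix

**Proof of Lemma 3.** The claim is invariant under congruence, so take $H=I$ and $s=e_1$. Then
$$B=\begin{pmatrix}\gamma&b^T\\b&D\end{pmatrix},\qquad B^+=\begin{pmatrix}1&0\\0&S\end{pmatrix},\qquad S=D-bb^T/\gamma.$$
Since $S^{-1}$ is a principal submatrix of $B^{-1}$, the eigenvalues of $S$ interlace those of $B$. Their logarithms therefore form a sequence $z_1\ge z_2\ge\dots\ge z_{2p-1}$, whose odd terms come from $B$ and whose even terms come from $S$. We claim that
$$\Phi(B,I)-\Phi(B^+,I)=\sum_i(-1)^{i-1}\psi(z_i)\ge\psi\Big(\sum_i(-1)^{i-1}z_i\Big).$$
This is Szegő's inequality for alternating sums. To prove it, note that convexity gives $\psi(z_1)-\psi(z_2)+\psi(z_3)\ge\psi(z_1-z_2+z_3)$. Since $z_1-z_2+z_3\ge z_3$, we may replace the first three terms by this one and use induction.

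The alternating sum equals $\log(\det B/\det S)=\log\gamma$, which proves the lemma. ∎

**Proof of Theorem 1.** A *round* is one pass through lines 1–4. Let $H$ be the current target, $M=B^{-1/2}HB^{-1/2}-I$, and $\lambda=\|M\|$. Call a round *good* if its products in line 3 satisfy (5) and, when $\lambda>1/2$, it makes an update. A good round that returns has $\lambda\le1/2$, which is the asserted matrix inequality.

*Step 1: a round is good with conditional probability at least $1-(2K+3)\delta$.* The products in line 3 fail (5) with probability at most $2\delta$. Suppose $\lambda>1/2$, and use coordinates in which $B=I$. Write $s_{l+1}=\hat M_ls_l$. Inequality (5) implies
$$\|(\hat M_l-M)s\|\le\nu(1+\lambda)\|s\|\le3\nu\lambda\|s\|.\tag{7}$$

Let $u$ be a unit eigenvector of $M$ with eigenvalue $\pm\lambda$, and put $u'=\hat M_0\cdots\hat M_{K-1}u$. Each factor acts on a vector independent of it. So with probability at least $1-K\delta$, (7) holds for all these products, and
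$$\|u'-M^Ku\|\le\lambda^K\big((1+3\nu)^K-1\big)\le\lambda^K/2.$$
By symmetry of the matrices, $\langle u,s_K\rangle=\langle u',s_0\rangle$. The direction of $s_0$ is uniform and independent of $u'$. Hence, except with further probability $\delta$,
$$\|s_K\|\ge\frac{\delta}{\sqrt p}\|u'\|\|s_0\|\ge(\lambda/2)^K\|s_0\|.$$
The ratio selected in line 2 is then at least $\lambda/2$.

Except with further probability $K\delta$, (7) also holds for every product in line 1. The unit vectors $e,e'$ along $s_l,s_{l+1}$ then satisfy $\langle e',Me\rangle\ge\lambda/2-3\nu\lambda\ge1/6$. For $w_\pm=e\pm e'$,
$$w_+^TMw_+-w_-^TMw_-=4\langle e',Me\rangle\ge\tfrac16\big(\|w_+\|^2+\|w_-\|^2\big).$$
So one nonzero $w_\pm$ has $w^THw/w^TBw\notin(5/6,7/6)$. By (5), the observed ratio differs from this by a factor in $[1-\nu,1+\nu]$, and an update occurs.

*Step 2: each good update lowers a potential.* Take
$$\psi(z)=\begin{cases}|11z|^K,&|11z|\le1,\\1+K(|11z|-1),&|11z|>1.\end{cases}$$
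This function is convex and nonnegative. Treating $|11z|\le1/2$ and $|11z|>1/2$ separately gives
$$|\psi'(z)|\le11K\min\{1,\,2\psi(z)+2^{1-K}\}.\tag{8}$$

Consider an update in a good round. Normalize $H=I$ and $\|s\|=1$, and put $e=h-s$, so that $\|e\|\le\nu$. The matrix
$$\tilde H=I+es^T+se^T-(e^Ts)ss^T$$
satisfies $\tilde Hs=h$. Also $\tilde H-I$ has trace norm at most $2\nu$, so $\tilde H\succ0$ and $\|\theta(H,\tilde H)\|_1\le3\nu$.

The noisy update is thus an exact BFGS update for $\tilde H$. Since $|\log(s^TBs/s^Th)|\ge\log1.1>1/11$, Lemma 3 lowers $\Phi(\cdot,\tilde H)$ by at least $1$. By (F1) and (8), passing from $H$ to $\tilde H$ and back costs at most $66K\nu<1/2$. Therefore
$$\Phi(B^+,H)\le\Phi(B,H)-1/2.$$

*Step 3: the motion of $H$ adds little potential.* Consider any finite initial sequence of good rounds. Let $\Phi_0\le11KD_0$ be the initial potential, and let $A$ be the sum of its increases at changes of target. The potential never exceeds $\Phi_0+A$, and the number of updates is at most $2(\Phi_0+A)$. Put
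$$k=\min\{p,\lceil2(\Phi_0+A)+1\rceil\}.$$

At a change of target, let $\eta=\theta(B,H_{j+1})-\theta(B,H_j)$. By convexity, the increase is at most $\sum_i\psi'(\theta_i(B,H_{j+1}))\eta_i$. By (8) and $p2^{1-K}\le1$, these coefficients have absolute value at most $11K$ and absolute sum at most $11Kk$. So the increase is at most $11K$ times the sum of the $k$ largest $|\eta_i|$.

That sum is at most $k\|\eta\|_{\rm s}/\varphi(k)$. Indeed, taking absolute values, zeroing the other entries and averaging these $k$ entries cannot increase a symmetric norm. Summing over $j$ and using (F1) gives
$$A\le11Kr\,k/\varphi(k).\tag{9}$$

If $A\le\Phi_0+1$, there are at most $4\Phi_0+2$ updates. Otherwise $k\le4A$, and (9) gives $\varphi(k)\le44Kr$. The number of updates is then at most $4A\le\mathcal W(44Kr)$.

In both cases there are at most $U$ updates, and hence at most $U+J$ rounds. A union bound over the first $\lfloor U\rfloor+J+1$ rounds completes the proof. ∎

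### A.2 Convergence Analysis of BiBFGS and VR-BiBFGS

**Proof of Lemma 4.** The updates commute with affine changes of $y$, so we work in the current chart. There $\|B^{-1}-I\|\le1/2$. Let $a_t,b_t$ be the two errors in (6). We argue by induction, starting from Assumption 6.

Within an epoch, $\|x_t\|\le1/100$ and $\|y_t\|\le1/50+12\tau$. So every average $\bar H$ of inner Hessians between $y_t$ and $y^*(x_t)$ has $\|\bar H-I\|\le0.04$, and $\|I-B^{-1}\bar H\|\le0.6$. Also $\|G^v(x_t,y_t,v^*(x_t))\|\le3a_t$. Using Lemma 2 for the motion of $y^*$ and $v^*$, we get
$$a_{t+1}\le0.6a_t+1.5\tau+2\tau\le10.7\tau,$$
$$b_{t+1}\le0.6b_t+4.5a_t+1.5\tau+14\tau\le189.5\tau.$$
Changing to the next epoch's chart multiplies these norms by at most $(1+\sqrt5/100)^{1/2}<1.02$. This proves (6).

Next, $\|m_t^x-\nabla F(x_t)\|\le3a_t+b_t+\tau\le240\tau$, so any output is $\epsilon$-stationary. If there is no output, smoothness of $F$ gives
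$$F(x_{t+1})-F(x_t)\le-\tau(\epsilon/2-240\tau)+10.5\tau^2\le-\epsilon\tau/3.\qquad∎$$

**Proof of Theorem 2.** A *failure* is a round that is not good, or an estimate with error above $\tau$. Until the first failure, Lemma 4 applies. So there are at most $3\Delta/(\epsilon\tau)+1$ steps, the path has length at most $3R$, and there are $O(R)$ epochs.

At a repair, (6) shows that the mean sample Hessian is within $12\tau\le\nu/2$ of $H(x_t)$ in the chart. A single sample product with a unit vector has norm at most $\chi$ and second moment at most $2\chi$. By (F2), the chosen batch size gives (5).

Theorem 1 therefore applies until the first failure, with $r=3R$ by Assumption 5. Each round uses $K+2$ batches, so the repairs cost $\tilde O(\mathcal T)$ calls.

After a repair, $\|\cdot\|_*$ is within a factor $\sqrt2$ of the chart norm. Since $\|v_t\|\le3$, a sample of $G$ has variance $O(\sigma^2)$. By (F3), each estimate has error at most $\tau/2$ with probability at least $1-\delta$. The estimates cost $\tilde O(\Delta\epsilon^{-2}(1+\sigma^2\epsilon^{-2}))$ calls in total.

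Since $\mathcal W(r)\le3pr$, the probability of any failure is at most $CK^2p(2+D_0)\Delta\epsilon^{-2}\delta$. This is at most $0.01$ by the choice of $K$. ∎

**Proof of Theorem 3.** Only the estimates change. Fix an epoch and stop at the first failure. By (6) and Lemma 2, $\|u_t-u_{t-1}\|=O(\tau)$. Assumption 4 then bounds the second moment of each difference in (4) by $V=O(\chi^2\tau^2)$.

Clipping at radius $C\chi^2$ biases one step by at most $V/(C\chi^2)$. Over $E\le1/(100\tau)$ steps, this totals at most $\tau/8$ for large $C$.

The centered terms form a martingale with increments $O(\chi^2/b)$ and total conditional variance at most $EV/b=O(\chi^2\tau/b)$. By (F2), it stays below $\tau/8$ in $\|\cdot\|_*$ with probability at least $1-\delta$. Together with the first estimate of the epoch, the error in the chart is at most $\tau$.

Each of the $O(R)$ epochs uses $\tilde O((\sigma^2+\chi^2)\epsilon^{-2})$ samples for its estimates, which gives the bound. ∎

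### A.3 Lower Bound

We first show that one inner problem is hard to solve even to constant accuracy.

**Lemma 5.** *Let $W=XX^T$, where $X\in\mathbb R^{k\times(k+1)}$ is standard Gaussian. If $V$ is the span of $m<k$ adaptive queries $v\mapsto Wv$, then*
$$\mathbb E\max_{y\in V}\,(2e_1^Ty-y^TWy)\le\frac m{k-m}.$$

**Proof.** We may take the queries orthonormal. Set $S_0=W$, $r_0=e_1$ and $\mathcal E_0=0$. For query number $i+1$, say $v$, put $\gamma=v^TS_iv$ and
$$S_{i+1}=S_i-\frac{S_ivv^TS_i}{\gamma},\qquad r_{i+1}=r_i-\frac{r_i^Tv}{\gamma}S_iv,\qquad\mathcal E_{i+1}=\mathcal E_i+\frac{(r_i^Tv)^2}{\gamma}.$$
Completing one square at each step gives
$$2e_1^Ty-y^TWy\le\mathcal E_i+2r_i^Ty-y^TS_iy.$$
Both $S_i$ and $r_i^T$ vanish on the first $i$ queries. So the maximum over $V$ is at most $\mathcal E_m$.

By induction, the first $i$ answers determine $W-S_i$ and $r_i$. Conditionally on them, $S_i$ is Wishart on the remaining $k-i$ dimensions, with $k-i+1$ degrees of freedom. Indeed, Bartlett's decomposition gives $S_iv=\gamma v+\sqrt\gamma\,\eta$, where $\gamma$ is chi-square with $k-i+1$ degrees of freedom and $\eta$ is standard Gaussian on the remaining $k-i-1$ dimensions. It also shows that $S_{i+1}$ is Wishart and that these three objects are independent.

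Thus $\mathbb E\gamma^{-1}=1/(k-i-1)$ and $\mathbb E[\|\eta\|^2/\gamma]=1$. Since
$$r_{i+1}=\big(r_i-(r_i^Tv)v\big)-(r_i^Tv)\,\eta/\sqrt\gamma,$$
the sequence $\|r_i\|^2$ is a martingale with mean $1$. Hence $\mathbb E\mathcal E_m\le\sum_{i<m}1/(k-i-1)\le m/(k-m)$. ∎

**Proof of Theorem 4.** The term $\Delta\epsilon^{-2}$ is the randomized single-level lower bound of [20], embedded as in Remark 3.

For the other term, let $R'=cR/\log(2p)$ and let $k$ attain $\mathcal W(R')>0$. If $k<700$, then $\mathcal W(R')=O(R)=O(\Delta\epsilon^{-2})$ and we are done. So assume $k\ge700$. We use $k$ inner coordinates and put a fixed quadratic on the others. Set
$$\alpha=3\varphi(k)\ge1,\qquad L=C_1\alpha\log k,\qquad N=\lfloor R/(24L)\rfloor,$$
where $C_1$ is a large constant. For small $c$, we have $N-1\ge R'/\varphi(k)\ge1$. It suffices to prove an $\Omega(k(N-1))$ lower bound.

*Step 1: the outer chain.* Let $P(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$, and $P(s)=0$ otherwise. Let $Q(s)=\sqrt e\int_{-\infty}^se^{-t^2/2}dt$. Put
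$$\Lambda(s,t)=P(-s)Q(-t)-P(s)Q(t),\qquad\bar f(w)=-Q(w_1)+\sum_{i<N}\Lambda(w_i,w_{i+1}).$$
For orthonormal $u_1,\dots,u_N$ and $\varrho=230\sqrt N$, define
$$\rho(z)=\frac z{\sqrt{1+\|z\|^2/\varrho^2}},\qquad w_i=u_i^T\rho(z),\qquad\hat f(z)=\bar f(w)+\frac{\|z\|^2}{10}.$$
We use the following facts from [20, Lemmas 2, 3 and 6]:

- $\|\nabla\bar f\|\le23\sqrt N$, $\ \hat f(0)-\inf\hat f\le12N$, and $\nabla\hat f$ is $C$-Lipschitz.
- If $|w_N|<1$, then some $j$ has $|w_j|<1$ and $|\partial_j\bar f(w)|>1$.

As in [20], these imply
$$|w_N|<1\ \Longrightarrow\ \|\nabla\hat f(z)\|>1/2.\tag{10}$$
Indeed, $\nabla\rho=(I-\rho\rho^T/\varrho^2)/\sqrt{1+\|z\|^2/\varrho^2}$. If $\|z\|\ge\varrho/2$, the gradient has norm at least $23\sqrt N(1-2/\sqrt5)$. Otherwise its $u_j$ component has magnitude at least $\frac2{\sqrt5}\cdot\frac{19}{20}-\frac{\sqrt5}{10}>\frac12$.

We choose the $u_i$ independently, as normalized random sign vectors on disjoint blocks of $\lceil CN\log(Nk)\rceil$ coordinates.

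*Step 2: the inner matrices.* Draw $W_1,\dots,W_{N-1}$ independently as in Lemma 5, each conditioned on
$$\tfrac14\le(W^{-1})_{11}\le4,\qquad k^{-3}I\preceq W\preceq k^3I.\tag{11}$$
This event has probability at least $1/2$. Indeed, each $1/(W^{-1})_{ii}$ is exponential with mean $2$, so the first condition has probability above $0.74$. The bound $\mathrm{tr}\,W\le k^3$ fails with probability at most $2/k$, and $\max_i(W^{-1})_{ii}\le k^2$ fails with probability at most $1/(2k)$.

We move from $I$ to $W$ along $(1-\pi(a))I+\pi(a)W$, where
$$\pi(a)=\frac{k^{3a}-1}{k^{3a}+k^{3-3a}-2},\qquad0\le a\le1.$$
Each eigenvalue $h(a)$ of this path satisfies
$$|h'|\le Ch\log k,\qquad|h''|\le Ch\log^2k.\tag{12}$$
To check this, write $s=k^{3a}$ and $t=k^{3-3a}$. Then $h=((s-1)\lambda+t-1)/(s+t-2)$ with $\lambda\in[k^{-3},k^3]$. The denominator is at least $(s+t)/2$, and the numerator is at least $(s\lambda+t)/10$. The latter is clear if $s,t\ge2$. If $s<2$, it follows from $t\ge s\lambda/4$, and the case $t<2$ is symmetric. The quotient rule now gives (12).

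*Step 3: the instance.* Let $\omega_{a,b}$ be a smooth step that is $0$ up to $a$, is $1$ from $b$ on, and is strictly increasing in between. For $i<N$, define
$$t_i=\sum_{l>i}\omega_{\frac18,\frac14}(|w_l|)^2,\qquad a_i=\omega_{\frac14,\frac12}(|w_i|)\big(1-\omega_{\frac12,1}(t_i)\big),$$
$$M(z)=I+\sum_{i<N}\pi(a_i)(W_i-I),\qquad\beta(z)=\sum_{i<N}\big(1-\omega_{\frac14,\frac12}(t_i)\big)\Lambda(w_i,w_{i+1}).$$
If $a_i>0$, then $|w_i|>1/4$ and all later $|w_l|<1/4$. So at most one $a_i$ is positive. If the $i$-th term of $\beta$ is nonzero, then $a_i=1$ and $M=W_i$. Put
$$g_0(z,y)=\tfrac12y^TM(z)y-e_1^Ty,\qquad f_0(z,y)=\hat f(z)-\beta(z)\,\omega_{-\frac18,-\frac1{16}}\big(g_0(z,y)\big),$$
$$g(x,y)=\alpha^2g_0(x/L,y),\qquad f(x,y)=2\epsilon Lf_0(x/L,y),\qquad x_1=0.$$

Wherever $\beta\ne0$, (11) gives $\min_yg_0\le-1/8$. Therefore $F(x)=2\epsilon L\hat f(x/L)$ exactly. Its gap is at most $24\epsilon LN\le\Delta$, and by (10), $\|\nabla F\|>\epsilon$ whenever $|w_N|<1$. At $x_1$ we have $H=\alpha^2I$, $y^*=e_1$ and $v^*=0$, so these data reveal nothing.

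*Step 4: the assumptions.* As functions of $w$, the $t_i$ have bounded Hessians and satisfy $\|\nabla t_i\|\le C\sqrt{t_i}$. Hence $a_i$ and $\beta$, with their first two derivatives in $z$, are bounded by absolute constants. All derivatives of $a_i$ vanish where $a_i=0$. By (12), along any unit direction,
$$\pm\partial M\preceq C(\log k)M,\qquad\pm\partial^2M\preceq C(\log k)^2M.\tag{13}$$
For large $C_1$, integration gives $\|\theta(H(x),H(\tilde x))\|_\infty\le\|x-\tilde x\|/\alpha$. This vector has at most $k$ nonzero entries, so Assumption 5 holds.

For Assumption 2, fix $\bar z$ and use the coordinates
$$z=\bar z+\frac{z''}{C_1\log k},\qquad y=y^*+M(\bar z)^{-1/2}y''.$$
Convexity of the matrix inverse and (11) give $\|y^*\|^2_M=(M^{-1})_{11}\le4$. So $\|y\|_{M(\bar z)}\le3$ on the unit ball of these coordinates.

On that ball, (13) shows that $\nabla^2_{z''y''}g_0$ has norm $O(1/C_1)$. It also shows that $\nabla^2_{z''y''}g_0$ and $\nabla^2_{y''y''}g_0$ are $O(1/C_1)$-Lipschitz. The first two derivatives of $g_0$ are $O(1)$ there, and hence so are $\nabla_{y''}f_0$ and $\nabla^2f_0$.

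The chart of $g$ is $(x',y')=\alpha(z'',y'')$. In it, the second derivatives of $g$ equal those of $g_0$, and their Lipschitz constants are divided by $\alpha\ge1$. The required bounds on $f$ are $O(\epsilon L/\alpha)=O(\epsilon\log k)$. Choosing first $C_1$ large and then $c$ small gives Assumption 2.

*Step 5: the inner problems must be solved in turn.* Say that a query *solves* $W_j$ if $\frac12y^TW_jy-e_1^Ty<-1/16$. Consider a modified oracle that works in stages $j=1,\dots,N-1$. In stage $j$, it answers with $u_l$ replaced by $0$ and $W_l$ replaced by $I$ for all $l>j$. A query that solves $W_j$ is answered using the true $u_{j+1}$ as well, and ends the stage. After the last stage, all answers are true.

Let $n=\lfloor k/700\rfloor$, and run the algorithm against this oracle for at most $(N-1)n/2$ calls. Any query or output chosen in stage $j$ is independent of $u_l$ for $l>j$. Since $\|\rho\|\le\varrho$, Hoeffding's inequality and a union bound show that, with probability at least $0.9$, all these points have $|w_l|<1/8$ for every $l>j$.

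On this event, the modified answers are the true ones. Near a query in stage $j$, we have $t_j=0$, and $a_l=\Lambda(w_l,w_{l+1})=0$ for $l>j$. The only remaining dependence on the replaced data is the term
$$\Lambda(w_j,w_{j+1})\big(1-\omega_{-\frac18,-\frac1{16}}(g_0)\big).$$
This term and its gradient vanish unless $|w_j|>1/2$ and $g_0<-1/16$. In that case $M=W_j$ and the query solves $W_j$, so the modified oracle uses the true $u_{j+1}$.

The matrix $W_j$ is independent of everything before stage $j$. Each call in that stage uses it only through the two products $W_jy$ and $W_jv$. By Lemma 5, Markov's inequality and the conditioning in (11), the stage ends within $n$ calls with probability at most
$$2\cdot8\cdot\frac{2n}{k-2n}\le\frac1{20}.$$
Finishing all stages within the budget requires at least half of them to end this quickly. By Markov's inequality, that has probability at most $0.1$.

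So with probability at least $0.8$, the true run ends with an output satisfying $|w_N|<1/8$, and hence $\|\nabla F\|>\epsilon$. Averaging over the random construction gives a fixed instance with this property. Since $(N-1)n/2=\Omega(\mathcal W(R'))$, the theorem follows. ∎
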